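\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PD}{{\rm PD}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Example}[Thm]{Example}
\numberwithin{equation}{section}

\title[Logistic concurrence probabilities]{Sub-Fr\'echet distributions with the concurrence probabilities of the logistic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy

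\begin{abstract}
The hitting partition of the $n$-variate $\alpha$-logistic distribution, $\alpha\in(0,1)$, has a single block with probability $\prod_{k<n}(1-\alpha/k)$. We show that these probabilities, for all $n$ together, do not characterize the logistic model among sub-Fr\'echet max-infinitely-divisible laws. Equivalently, a size-biased normalized jump of a non-stable driftless subordinator can be exactly beta$(1-\alpha,\alpha)$ distributed. For $\alpha\le1/2$, one example is the Archimedean copula with generator $(\sum_{j\in\Z}2^jv^{2^j})^{-1/\alpha}$. The Laplace exponent of every solution is $u^\alpha$ times an almost periodic function of $\log u$, and the set of frequencies alone determines the solution up to scale. It follows that a sub-Fr\'echet model is logistic if the formula also holds for the maxima of two and of three independent copies. Two copies are not enough.
\end{abstract}

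\maketitle

\section{Introduction}

A max-infinitely-divisible (max-i.d.)~vector is the componentwise maximum of the points of a Poisson process, and its \emph{hitting partition} records which components come from the same point. These partitions first appeared in the study of conditional distributions \cite{WS,DE}. The most studied feature of their law is the \emph{concurrence probability}, the probability that one point accounts for all the components. Dombry, Ribatet and Stoev \cite{DRS} proposed it as a measure of extremal dependence and showed how to estimate it. In this paper we ask how much the concurrence probabilities reveal about the model.

We work with the sub-Fr\'echet distributions of Stoev and Wang \cite{SW}. Throughout, a \emph{L\'evy measure} is a measure $\nu$ on $(0,\infty)$ of infinite total mass with $\int(1\wedge x)\nu(dx)<\infty$, and
\[
g(u)=\int_0^\infty(1-e^{-ux})\nu(dx),\quad u\ge0,
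\]
is its Laplace exponent. Let $\{J_\ell\}_{\ell\in\N}$ be a Poisson process with intensity $\nu$ and let $\{Y_{\ell,k}\}$ be an independent array of i.i.d.~standard $1$-Fr\'echet variables. The sub-Fr\'echet model with L\'evy measure $\nu$ is
\begin{equation}\label{eq:model}
\zeta_k=\bigvee_{\ell=1}^\infty J_\ell Y_{\ell,k},\quad k\in\N.
\end{equation}
One has $\P(\zeta_k\le x_k,\ k\le n)=\exp(-g(\sum_{k\le n}1/x_k))$. The copula is therefore Archimedean, of the form $\varphi^{-1}(\sum_k\varphi(v_k))$, and its generator $\varphi$ is any positive multiple of $g^{-1}(-\log v)$. Two indices in $\{1,\dots,n\}$ share a block of the hitting partition $\Pi_n$ when their maxima in \eqref{eq:model} are attained at the same $\ell$. We write $p(n)$ for the probability that $\Pi_n$ has one block.

Fix $\alpha\in(0,1)$. If $\nu$ is $\alpha$-stable, that is, $\nu(dx)=cx^{-1-\alpha}dx$, then \eqref{eq:model} is the $\alpha$-logistic model, and by \cite{DRS}
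\begin{equation}\label{eq:conc}
p(n)=\prod_{k=1}^{n-1}\Bigl(1-\frac\alpha k\Bigr)\quad\mbox{for all }n\in\N.
\end{equation}
Stoev and Wang accounted for this formula by proving that $\Pi_n$ is then a Poisson--Dirichlet $\PD(\alpha,0)$ partition. Is theirs the only possible explanation? In other words, must a sub-Fr\'echet model satisfying \eqref{eq:conc} be logistic? The answer is no.

\begin{Thm}\label{thm:ex}
Let $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item For every $\varepsilon\in(0,1]$ there exist $c,\omega>0$ such that \eqref{eq:conc} holds for
\[
\nu(dx)=c\,x^{-1-\alpha}\bigl(1+\varepsilon\cos(\omega\log x)\bigr)dx.
\]
\item For every $r>1$ sufficiently close to $1$, there is a sub-Fr\'echet model satisfying \eqref{eq:conc} whose copula has the generator
\begin{equation}\label{eq:gen}
\varphi_{\alpha,r}(v)=\Bigl(\sum_{j\in\Z}r^jv^{r^j}\Bigr)^{-1/\alpha},\quad v\in(0,1).
\end{equation}
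If $\alpha\le1/2$, this is also true for $r=2$.
\end{enumerate}
In all these models, $\Pi_n$ is a $\PD(\alpha,0)$ partition for $n\le3$ but for no $n\ge4$.
\end{Thm}

The logistic generator is $(-\log v)^{1/\alpha}=(\int_0^\infty v^xdx)^{-1/\alpha}$. Part (ii) thus says that replacing this integral by a Riemann sum over a fine geometric grid changes the model but none of its concurrence probabilities.

The main result, Theorem \ref{thm:main}, describes all the L\'evy measures that satisfy \eqref{eq:conc}, with no regularity assumed. For each of them $u^{-\alpha}g(u)$ is almost periodic in $\log u$, and the frequencies determine the amplitudes and phases, up to a change of scale. Every sufficiently separated set of high frequencies supports a non-stable solution. As a consequence, if $\nu$, $2\nu$ and $3\nu$ all satisfy \eqref{eq:conc} then $\nu$ is stable, while $\nu$ and $2\nu$ do not suffice (Corollary \ref{c:times}).

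By \cite[Theorem 2.3]{SW}, the hitting partitions of \eqref{eq:model} are the Poisson--Kingman partitions of \cite{Pit03}. In that language, \eqref{eq:conc} says that the \emph{structural distribution}, the law of a size-biased pick from the normalized jumps, is beta$(1-\alpha,\alpha)$. The full law of a Poisson--Kingman partition determines a regular L\'evy density up to scale (\cite[Lemma 7.5]{PY}, see \cite[Section 4.1]{Pit03}), whereas a general exchangeable partition is not determined by its structural distribution \cite[Section 2]{Pit03}. We know of no earlier answer to the question within the Poisson--Kingman class. Converse theorems for self-normalized subordinators, such as those of Kevei and Mason \cite{KM}, deduce regular variation from the behavior of $t\nu$ as $t\to0$ or $t\to\infty$. Here only one value of $t$ is available.

The closest work in method is that of Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS}. They showed that a power law can be recovered from its multiplicative convolution with a \emph{given} measure unless the Mellin transform of that measure has zeros on a certain line, in which case there are log-periodic solutions. Our equation has the same form, but the second measure is the law of $1/\sum_\ell J_\ell$, which depends on the unknown $\nu$. For the stable law there are no such zeros, so an oscillation of $\nu$ has to create the zero that conceals it. Log-periodic exceptions are also familiar from L\'evy's semistable laws (see \cite{Pit18} for their role in characterizations of $\PD(\alpha,0)$) and from identification problems for Archimedean copulas \cite{Ted}. Semistability does not imply \eqref{eq:conc}, since for given frequencies at most one choice of amplitudes works. Nor is it necessary (Example \ref{ex:aper}).

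\emph{The rest of the paper has two parts.} Section \ref{sec:structure} reduces \eqref{eq:conc} to a nonlinear convolution equation and proves Theorem \ref{thm:main}. Section \ref{sec:examples} proves Theorem \ref{thm:ex} and compares the logistic model with the gamma model, the other example in \cite{SW}.

\section{Structure of pseudo-logistic distributions}\label{sec:structure}

The index $\alpha\in(0,1)$ is fixed from now on. Note that $g$ is a concave increasing bijection of $[0,\infty)$, and that $J_*:=\sum_\ell J_\ell$ satisfies $\E e^{-uJ_*}=e^{-g(u)}$.

\begin{Def}
A L\'evy measure $\nu$ is \emph{pseudo-logistic} if \eqref{eq:conc} holds. The \emph{profile} of an arbitrary L\'evy measure is the function $G:\R\to(0,\infty)$ defined by
\[
g(u)=u^\alpha G(\alpha\log u).
\]
With any positive function $G$ on $\R$ we associate the kernel $\kappa_G$ and, when this is integrable, its Fourier transform:
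\[
\kappa_G(s):=e^s\exp(-e^sG(s)),\qquad \wh\kappa_G(w):=\int_\R e^{-iws}\kappa_G(s)ds.
\]
\end{Def}

The $\alpha$-stable measures are those with a constant profile $G\equiv c$. For them
\begin{equation}\label{eq:nozero}
\wh\kappa_c(w)=c^{-1+iw}\,\Gamma(1-iw)\ne0\quad\mbox{for all }w\in\R.
\end{equation}
A \emph{dilate} of $\nu$ is its image under a map $x\mapsto e^{b/\alpha}x$, $b\in\R$. It has the same hitting partitions as $\nu$. Its profile is $e^bG(\cdot+b)$ and its kernel is $e^{-b}\kappa_G(\cdot+b)$, so dilation does not move the zeros of $\wh\kappa_G$.

We recall some facts on almost periodic functions \cite[Section VI.5]{Kat}. These are the uniform limits of trigonometric polynomials. A real almost periodic function $G$ has coefficients $c_w=\lim_{T\to\infty}T^{-1}\int_0^TG(s)e^{-iws}ds$. We call $c_0$ its mean and $\Lambda(G):=\{w>0:c_w\ne0\}$ its \emph{frequency set}. For $S\subset(0,\infty)$, let $\calA(S)$ be the uniform closure of the real span of $\{\cos ws,\sin ws:w\in S\}$. Then $G-c_0\in\calA(S)$ if and only if $\Lambda(G)\subset S$. If the profile of $\nu$ is almost periodic with $\inf G>0$, exactly one dilate of $\nu$ has a profile of mean one. We call that dilate \emph{normalized}.

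\begin{Thm}\label{thm:main}
There are constants $w_0,L\in(0,\infty)$, depending only on $\alpha$, with the following properties.
\begin{enumerate}[(i)]
\item A L\'evy measure is pseudo-logistic if and only if its profile $G$ is almost periodic, $\inf G>0$, and $\wh\kappa_G$ vanishes on $\Lambda(G)$. In this case $\Lambda(G)$ is a locally finite subset of $[w_0,\infty)$.
\item Two pseudo-logistic measures whose profiles have the same frequency set are dilates of each other.
\item Let $S\subset[L,\infty)$ be a non-empty set, finite or infinite, whose points are at least $L$ apart. Up to dilation, there is exactly one pseudo-logistic measure such that $\Lambda(G)\subset S$ and $\wh\kappa_G$ vanishes on $S$. It is not stable.
\end{enumerate}
\end{Thm}

When $\inf G>0$, the substitution $u=e^{s/\alpha}$ gives $\wh\kappa_G(w)=\alpha\Gamma(\alpha-i\alpha w)\E J_*^{-\alpha+i\alpha w}$. So the zeros in the theorem are zeros of the Mellin transform of $J_*$.

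The proof rests on two lemmas. In both, $U:=g^{-1}(E)$ with $E$ standard exponential, so that $\P(U>u)=e^{-g(u)}$.

\begin{Lem}\label{l:eq}
A L\'evy measure is pseudo-logistic if and only if
\begin{equation}\label{eq:conv}
\int_\R G(s+x)\kappa_G(s)ds
\end{equation}
is finite and does not depend on $x\in\R$. In that case \eqref{eq:conv} equals $1$, and $\E g(aU)=a^\alpha$ for all $a>0$.
\end{Lem}

\begin{proof}
Put $P_\ell=J_\ell/J_*$. Given $\{J_\ell\}$, the indices at which the maxima in \eqref{eq:model} are attained are i.i.d.~with law $\{P_\ell\}$ \cite[proof of Theorem 2.3]{SW}. Hence $p(n)=\E\sum_\ell P_\ell^n=\E\wt P^{\,n-1}$, where $\wt P$ is a size-biased pick from $\{P_\ell\}$. The function
\[
F(a):=\E\frac1{1+(a-1)\wt P}
\]
is analytic for $\Re a>0$, with $F(1)=1$ and $F(1-z)=\sum_{n\ge1}p(n)z^{n-1}$ for $|z|<1$. The generating function of the right-hand side of \eqref{eq:conc} is $(1-z)^{\alpha-1}$. So \eqref{eq:conc} holds if and only if $F(a)=Ca^{\alpha-1}$ on $(0,\infty)$ for some constant $C$, which must then be $1$.

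By the Mecke formula, for $a>0$,
\[
F(a)=\E\sum_\ell\frac{J_\ell}{aJ_\ell+(J_*-J_\ell)}=\int_0^\infty\E\frac{x}{ax+J_*}\nu(dx)=\int_0^\infty g'(au)e^{-g(u)}du.
\]
In particular $aF(a)=\E g(aU)$. Integrating in $a$ and substituting $a=e^{x/\alpha}$, $u=e^{s/\alpha}$, we obtain
\[
\int_0^aF(y)dy=\int_0^\infty g(au)e^{-g(u)}\frac{du}u=\frac{a^\alpha}\alpha\int_\R G(s+x)\kappa_G(s)ds,
\]
and the lemma follows.
\end{proof}

Fourier analysis cannot be applied to \eqref{eq:conv} yet, because $G$ might be unbounded and $\kappa_G$ might not be integrable. The next lemma excludes this.

\begin{Lem}\label{l:apriori}
If $\nu$ is pseudo-logistic, then $\E U\le C_\alpha(\E U^\alpha)^{1/\alpha}<\infty$, where $C_\alpha$ depends only on $\alpha$. Moreover, $G$ is Lipschitz and $0<\inf G\le\sup G<\infty$.
\end{Lem}

\begin{proof}
Write $q=g^{-1}$. For $a\ge1$, concavity gives $g(aU)\le aE$. Splitting according to whether $E\le\tau$, we get for every $\tau>0$
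\[
a^\alpha=\E g(aU)\le g(aq(\tau))+a(1+\tau)e^{-\tau}.
\]
Take $a=e^{\tau/2}$, so that the last term is at most $2$. With $\tau=\tau(t):=(2/\alpha)\log(t+2)$, this yields
\[
q(t)\le(t+2)^{1/\alpha}q(\tau(t)),\quad t>0.
\]
Choose $t_0=t_0(\alpha)\ge2$ such that $\tau(t)\le t/2$ for $t\ge t_0$. Then $q(t)\le(2t)^{1/\alpha}q(t/2)$ for $t\ge t_0$, and so $q(2^jt_0)\le(2^{j+1}t_0)^{j/\alpha}q(t_0)$ for $j\in\N$. Therefore
\[
\E U\le q(t_0)\Bigl(1+\sum_{j\ge1}(2^{j+1}t_0)^{j/\alpha}e^{-2^{j-1}t_0}\Bigr)<\infty.
\]
Since $\E U^\alpha\ge e^{-t_0}q(t_0)^\alpha$, the first claim follows.

By concavity again, $(1\wedge U)g(a)\le g(aU)\le(1\vee U)g(a)$ for all $a>0$. Taking expectations gives $1/\E(1\vee U)\le G\le1/\E(1\wedge U)$. Finally, with $u=e^{s/\alpha}$,
\[
\frac{G'(s)}{G(s)}=\frac{ug'(u)}{\alpha g(u)}-1\in\Bigl[-1,\frac1\alpha-1\Bigr],
\]
so $G'$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
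If $\inf G>0$, then $\kappa_G$ is real and integrable. By uniform approximation,
\begin{equation}\label{eq:orth}
\wh\kappa_G=0\mbox{ on }S\quad\Longrightarrow\quad\int_\R h(s)\kappa_G(s)ds=0\mbox{ for all }h\in\calA(S).
\end{equation}

(i) Sufficiency follows from Lemma \ref{l:eq} and \eqref{eq:orth}, applied to $S=\Lambda(G)$ and $h=G(\cdot+x)-c_0$.

Conversely, let $\nu$ be pseudo-logistic. We have $\kappa_G(s)=e^s\P(U^\alpha>e^s)$, so $\int\kappa_G=\E U^\alpha<\infty$. After a dilation we may assume that $\int\kappa_G=1$. By Lemma \ref{l:apriori} and Markov's inequality,
\[
\kappa_G(s)\le e^s\wedge C_\alpha e^{-(1/\alpha-1)s}.
\]
Hence $\wh\kappa_G$ is analytic in a strip around $\R$, and $\int|s|\kappa_G(s)ds\le1/w_0$ for some $w_0=w_0(\alpha)>0$. In particular $|\wh\kappa_G(w)-1|\le|w|/w_0$. So the set $Z$ of real zeros of $\wh\kappa_G$ is symmetric, locally finite and disjoint from $(-w_0,w_0)$.

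Wiener's theorem \cite[Theorem 9.3]{Rud} states that if $f\in L^\infty$, $\kappa\in L^1$ and $f*\kappa=0$, then the distribution $\wh f$ is supported by the zero set of $\wh\kappa$. By Lemmas \ref{l:eq} and \ref{l:apriori}, it applies to $f=G-1$ and $\kappa(s)=\kappa_G(-s)$. Thus $\wh f$ is supported by $Z$. Let $\chi$ be a real Schwartz function with integral one and compactly supported Fourier transform, and put $\chi_R=R\chi(R\,\cdot)$. The Fourier transform of $f*\chi_R$ is supported by a finite subset of $Z$. Being bounded, $f*\chi_R$ is therefore a trigonometric polynomial with frequencies in $Z$. Since $f$ is Lipschitz, $f*\chi_R\to f$ uniformly as $R\to\infty$. Hence $G\in1+\calA(Z\cap(0,\infty))$, which proves (i).

(ii) Let $G_1,G_2\in1+\calA(S)$ have positive infima, and suppose that $\wh\kappa_{G_1}$ and $\wh\kappa_{G_2}$ vanish on $S$. By \eqref{eq:orth},
\[
\int_\R\bigl(G_1(s)-G_2(s)\bigr)\bigl(e^{-e^sG_1(s)}-e^{-e^sG_2(s)}\bigr)e^sds=0.
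\]
The integrand is continuous, and it is negative wherever $G_1\ne G_2$. So $G_1=G_2$. Applied to normalized dilates, this proves (ii) and also the uniqueness in (iii).

(iii) It remains to prove existence, since a solution cannot be stable by \eqref{eq:nozero}. We show that every sufficiently large $L$ will do. Fix $\pi\alpha/2<\beta<\gamma<\pi/2$ and put $A=1/\cos\gamma$. Rotating the ray of integration in Euler's integral by $\pm\gamma$ gives
\begin{equation}\label{eq:gamma}
|\Gamma(x+iy)|\le\Gamma(x)A^xe^{-\gamma|y|},\quad x>0,\ y\in\R.
\end{equation}
Let $\calB$ be the Banach algebra of functions $h(s)=\sum_{v\in\R}c_ve^{ivs}$ with $\|h\|:=\sum_v|c_v|e^{\beta|v|}<\infty$. Put $S^\pm=S\cup(-S)$, and let $\calB_S$ consist of the real-valued $h\in\calB$ with $c_v=0$ for $v\notin S^\pm$. For $j\ge0$, define a linear operator on $\calB$ by
\[
T_j(e^{ivs})=\frac1{j!}\sum_{w\in S^\pm}\Gamma\bigl(j+1+i(v-w)\bigr)e^{iws}.
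\]
Set $\eta=\eta(L):=2\sum_{m\ge1}e^{-(\gamma-\beta)Lm}$. The points of $S^\pm\cup\{0\}$ are at least $L$ apart, $e^{\beta|w|}\le e^{\beta|v|}e^{\beta|v-w|}$, and $\Gamma(2)=1$. So \eqref{eq:gamma} gives
\[
\|T_j\|\le(2+\eta)A^{j+1},\qquad\|T_0(1)\|\le A\eta,\qquad\|h-T_1(h)\|\le A^2\eta\|h\|\quad(h\in\calB_S).
\]
Each $T_j$ maps real-valued functions into $\calB_S$.

If $h\in\calB_S$ and $\|h\|<1/A$, then the series
\[
\kappa_{1+h}(s)=\sum_{j\ge0}\frac{(-h(s))^j}{j!}e^{(j+1)s}e^{-e^s}
\]
converges in $L^1$. Integrating term by term shows that, for $w\in S^\pm$, the number $\wh\kappa_{1+h}(w)$ is the coefficient of $e^{iws}$ in $\sum_j(-1)^jT_j(h^j)$. Thus $\wh\kappa_{1+h}$ vanishes on $S$ if $h$ is a fixed point of
\[
N(h):=T_0(1)+\bigl(h-T_1(h)\bigr)+\sum_{j\ge2}(-1)^jT_j(h^j).
\]
Choose $\rho\in(0,1/A)$ with $3\sum_{j\ge2}jA^{j+1}\rho^{j-1}\le1/4$. Take $L$ so large that $A^2\eta\le1/4$ and $A\eta\le\rho/2$. On the closed ball of radius $\rho$ in $\calB_S$, the map $N$ is then $\frac12$-Lipschitz, and $\|N(0)\|\le A\eta\le\rho/2$. So $N$ has a fixed point $h=\sum_wc_we^{iws}$, and $\|h\|\le2A\eta$.

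We must check that $1+h$ is the profile of a positive measure. For $0<\Re z<1$ we have $\int_0^\infty(1-e^{-ux})x^{-1-z}dx=\Gamma(1-z)u^z/z$. Taking $z=\alpha(1+iw)$, we see that the profile $1+\sum_wc_we^{iws}$ corresponds to
\begin{equation}\label{eq:density}
\nu(dx)=\frac{\alpha x^{-1-\alpha}}{\Gamma(1-\alpha)}\Bigl(1+\sum_wc_wM(w)x^{-i\alpha w}\Bigr)dx,\qquad M(w):=\frac{(1+iw)\Gamma(1-\alpha)}{\Gamma(1-\alpha-i\alpha w)},
\end{equation}
provided that the series converges absolutely. Since $\beta>\pi\alpha/2$, Stirling's formula gives $(1+w^2)|M(w)|\le Ke^{\beta|w|}$ with $K=K(\alpha,\beta)$. Therefore
\begin{equation}\label{eq:small}
\sum_w(1+w^2)|c_wM(w)|\le2AK\eta(L)\longrightarrow0\quad\mbox{as }L\to\infty.
\end{equation}
For large $L$, the real-valued bracket in \eqref{eq:density} lies in $[1/2,3/2]$. Then $\nu$ is a L\'evy measure, and it is pseudo-logistic by (i).
\end{proof}

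The componentwise maximum of $m$ independent copies of \eqref{eq:model} is sub-Fr\'echet with L\'evy measure $m\nu$. Part (ii) of the theorem tells us which of these maxima can satisfy \eqref{eq:conc}.

\begin{Coro}\label{c:times}
Let $\nu$ be pseudo-logistic with profile $G$.
\begin{enumerate}[(i)]
\item For $t>0$, the measure $t\nu$ is pseudo-logistic if and only if $G(\cdot+\log t)=G$. Unless $\nu$ is stable, the set of such $t$ is $\{r^j:j\in\Z\}$ for some $r\ge1$.
\item If $2\nu$ and $3\nu$ are pseudo-logistic, then $\nu$ is stable. There are non-stable $\nu$ for which all $2^j\nu$, $j\in\Z$, are pseudo-logistic.
\item If $\P(\zeta_1>x)$ is regularly varying as $x\to\infty$, then $\nu$ is stable.
\end{enumerate}
\end{Coro}

\begin{proof}
We may assume that $\nu$ is normalized. The measure $t\nu$ has profile $tG$, and its normalized dilate has profile $G(\cdot-\log t)$, with the same frequency set as $G$. By Theorem \ref{thm:main}(ii), it is pseudo-logistic exactly when it equals $\nu$. The periods of a non-constant continuous function form a discrete subgroup of $\R$, which proves (i).

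The first claim in (ii) follows because $\log3/\log2$ is irrational. For the second, apply Theorem \ref{thm:main}(iii) to $S=\{2\pi m/\log2\}$ with a large integer $m$.

In (iii) we have $\P(\zeta_1>x)\sim x^{-\alpha}G(-\alpha\log x)$. Since $G$ is bounded away from $0$ and $\infty$, the index of regular variation is $-\alpha$. So for each $y$, the almost periodic function $G(s+y)-G(s)$ tends to zero as $s\to-\infty$, and hence vanishes identically.
\end{proof}

\begin{Rem}
Theorem \ref{thm:main} labels the pseudo-logistic measures, up to scale, by their frequency sets. It does not decide exactly which locally finite subsets of $[w_0,\infty)$ occur as labels.
\end{Rem}

\section{Examples of pseudo-logistic distributions}\label{sec:examples}

We first compare the hitting partition of a pseudo-logistic model with $\PD(\alpha,0)$. The two have the same expected number of blocks of each size $j$ for every $n$, namely $\binom nj\E[\wt P^{\,j-1}(1-\wt P)^{n-j}]$. Four coordinates nevertheless tell them apart. Write $p(n_1,\dots,n_k)$ for the probability that $\Pi_n$ equals a given partition with block sizes $n_1,\dots,n_k$.

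\begin{Prop}\label{p:four}
Suppose that the formula in \eqref{eq:conc} holds for $n=2$ and $n=3$. Then $\Pi_3$ is a $\PD(\alpha,0)$ partition, and $p(2,2)$ is at least its $\PD(\alpha,0)$ value $\alpha(1-\alpha)^2/6$. Equality holds if and only if $\nu$ is $\alpha$-stable.
\end{Prop}

\begin{proof}
By consistency, $p(1,1)=1-p(2)=\alpha$ and $p(2,1)=p(2)-p(3)=\alpha(1-\alpha)/2$. Together with $p(3)$, these determine the law of $\Pi_3$. By \cite[Corollary 6 and the comment after it]{Pit03}, for every L\'evy measure,
\[
p(n_1,\dots,n_k)=\frac{(-1)^{n-k}}{\Gamma(n)}\int_0^\infty u^{n-1}e^{-g(u)}\prod_{i=1}^kg^{(n_i)}(u)\,du.
\]
Consequently,
\begin{align*}
\int_0^\infty\bigl(ug''(u)+(1-\alpha)g'(u)\bigr)^2ue^{-g(u)}du&=6p(2,2)-4(1-\alpha)p(2,1)+(1-\alpha)^2p(1,1)\\
&=6p(2,2)-\alpha(1-\alpha)^2.
\end{align*}
The integral vanishes exactly when $g'(u)$ is proportional to $u^{\alpha-1}$.
\end{proof}

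The measures constructed in the proof of Theorem \ref{thm:main}(iii) are close to the stable one. To reach large amplitudes we use a convex minimization problem.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
In each example below $\wh\kappa_G$ has a real zero. So $\nu$ is not $\alpha$-stable by \eqref{eq:nozero}, and the last assertion of the theorem follows from Proposition \ref{p:four}.

(i) For $w>0$ and $b$ in the closed unit disc $D\subset\mathbb C$, consider the L\'evy measure
\[
\nu_{w,b}(dx)=\frac{\alpha x^{-1-\alpha}}{\Gamma(1-\alpha)}\bigl(1+\Re(bx^{-i\alpha w})\bigr)dx.
\]
By \eqref{eq:density}, its profile is $G_{w,b}(s)=1+\Re(be^{iws}/M(w))$. Since $|M(w)|\ge|1+iw|$, we have $G_{w,b}\ge1-(1+w^2)^{-1/2}>0$. By dominated convergence, the functions
\[
\Phi(w,b):=\int_\R\bigl(e^{-e^sG_{w,b}(s)}-e^{-e^s}\bigr)ds\qquad\mbox{and}\qquad\Delta(w,b):=\wh\kappa_{G_{w,b}}(w)
\]
are continuous on $(0,\infty)\times D$. Moreover, $\Phi(w,\cdot)$ is strictly convex, and its derivative at $b$ in the direction $b'$ is $-\Re\bigl(b'\overline{\Delta(w,b)}/M(w)\bigr)$. It has a unique minimizer $b(w)$ on $D$. By compactness and uniqueness, $b(w)$ is continuous in $w$.

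If $|b(w)|<1$, then $\Delta(w,b(w))=0$. In that case $b(w)\ne0$ by \eqref{eq:nozero}, and Theorem \ref{thm:main}(i) shows that $\nu_{w,b(w)}$ is pseudo-logistic and $w\ge w_0$. Hence $|b(w)|=1$ for $w<w_0$.

For large $w$, apply the construction in the proof of Theorem \ref{thm:main}(iii) with $S=\{w\}$ and $L=w$. It produces a measure $\nu_{w,b}$ with $\Delta(w,b)=0$, and by convexity $b=b(w)$. By \eqref{eq:small}, $b(w)\to0$ as $w\to\infty$.

Given $\varepsilon\in(0,1]$, there is therefore a largest $w_*$ with $|b(w_*)|=\varepsilon$, and $|b(w)|<\varepsilon$ for $w>w_*$. So $\Delta(w,b(w))=0$ for $w>w_*$, and by continuity also for $w=w_*$. Thus $\nu_{w_*,b(w_*)}$ is pseudo-logistic. A dilation removes the argument of $b(w_*)$ and gives the stated form, with $\omega=\alpha w_*$.

(ii) Put $d=\log r$ and $w=2\pi/d$. If $G$ is positive, continuous and $d$-periodic, the continuous periodic function
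\begin{equation}\label{eq:per}
\sum_{j\in\Z}\kappa_G(s+jd)=e^s\sum_{j\in\Z}r^j\exp\bigl(-r^je^sG(s)\bigr)
\end{equation}
has Fourier coefficients $\wh\kappa_G(mw)/d$, $m\in\Z$. So it is constant if and only if $\wh\kappa_G$ vanishes on $w\N$. Suppose that this holds and that $G$ is the profile of a L\'evy measure. That measure is then pseudo-logistic by Theorem \ref{thm:main}(i). With $u=e^{s/\alpha}$ and $v=e^{-g(u)}$, the constancy of \eqref{eq:per} says that $u=g^{-1}(-\log v)$ is proportional to $\varphi_{\alpha,r}(v)$, as required. For $r\le e^{2\pi/L}$, such a measure is supplied by Theorem \ref{thm:main}(iii) with $S=w\N$.

Now let $r=2$, so that $9.06<w<9.07$. For $G\equiv1$, the Fourier series of \eqref{eq:per} reads
\[
d\sum_{j\in\Z}\kappa_1(s+jd)=\sum_{m\in\Z}\Gamma(1-imw)e^{imws},
\]
an expansion of a type that goes back to Hardy \cite{Har}. If $G=e^f$ is $d$-periodic, then $\kappa_G(s)=e^{-f(s)}\kappa_1(s+f(s))$. Hence \eqref{eq:per} equals $1/d$ provided that
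\begin{equation}\label{eq:fix}
f=\log(1+\Theta(f)),\qquad\Theta(f)(s):=\sum_{m\ne0}\Gamma(1-imw)e^{imws}e^{imwf(s)}.
\end{equation}
We solve this in the Banach algebra of $d$-periodic functions with norm $\|\sum_mf_me^{imws}\|=\sum_m|f_m|2500^{|m|}$. From $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$ we get $|\Gamma(1\pm imw)|\le7.6\sqrt m\,(6.7\cdot10^{-7})^m$ for $m\ge1$. Also $2500\cdot6.7\cdot10^{-7}e^{0.04w}<1/400$. So on the set of real $f$ with $\|f\|\le0.04$,
\[
\|\Theta(f)\|\le15.2\sum_{m\ge1}\frac{m^{1/2}}{400^m}<0.039,\qquad{\rm Lip}(\Theta)\le15.2\,w\sum_{m\ge1}\frac{m^{3/2}}{400^m}<0.35.
\]
Since $-\log(1-0.039)<0.04$ and $0.35/(1-0.039)<1$, the right-hand side of \eqref{eq:fix} is a contraction of this set into itself. Its fixed point gives $G=1+\Theta(f)$ with $\|G-1\|<0.039$.

For $\alpha=1/2$ we have $|M(y)|^2=(1+y^2)\cosh(\pi y/2)$. Thus $M(0)=1$, and for $m\ge1$,
\[
|M(\pm mw)|\le9.2\,m\,e^{\pi mw/4}\le9.2\,m\,1250^m\le5\cdot2500^m.
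\]
The bracket in \eqref{eq:density}, formed with the Fourier coefficients of $G-1$, is therefore within $1/5$ of $1$. So $g_{1/2}(u)=u^{1/2}G(\frac12\log u)$ is the Laplace exponent of a L\'evy measure. For $\alpha<1/2$, the function $u^\alpha G(\alpha\log u)=g_{1/2}(u^{2\alpha})$ is a composition of Bernstein functions. It vanishes at $0$, is unbounded and is $o(u)$ at infinity, so it too is the Laplace exponent of a L\'evy measure.
\end{proof}

\begin{Example}\label{ex:aper}
There are pseudo-logistic measures whose profile has infinitely many frequencies and no period. Choose pairwise incommensurable numbers $w_1\ge L$, $w_{j+1}\ge w_j+L$ recursively as follows. Theorem \ref{thm:main}(iii) attaches a function $\wh\kappa_G$ to each non-empty subset of $\{w_1,\dots,w_j\}$, and we let $w_{j+1}$ avoid the countably many zeros of these functions. Let $G$ be the profile attached to $S=\{w_j:j\in\N\}$. If $\Lambda(G)$ were contained in some $\{w_1,\dots,w_j\}$, then by uniqueness $G$ would also be attached to $\Lambda(G)$, and so $\wh\kappa_G(w_{j+1})\ne0$. This is a contradiction. Hence $\Lambda(G)$ is infinite and $G$ is not periodic. By Corollary \ref{c:times}, $t\nu$ is pseudo-logistic only for $t=1$.
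\end{Example}

The second example in \cite{SW} is the gamma measure $\theta x^{-1}e^{-x}dx$, whose hitting partition is $\PD(0,\theta)$. Under a shape constraint on $\nu$, the two examples behave differently.

\begin{Prop}\label{p:gamma}
Consider the L\'evy measures $\nu(dx)=h(x)dx/x$ with $h$ positive and log-convex.
\begin{enumerate}[(i)]
\item For every $\alpha\in(0,1)$, this class contains non-stable pseudo-logistic measures.
\item If a measure in this class has the concurrence probabilities of $\PD(0,\theta)$ for all $n$, where $\theta>0$, then $h(x)=\theta e^{-cx}$ for some $c>0$.
\end{enumerate}
\end{Prop}

\begin{proof}
(i) For the measure \eqref{eq:density} constructed in Theorem \ref{thm:main}(iii), write the bracket as $e^{f(\log x)}$. Then $(\log h)''(x)=x^{-2}(\alpha+f''-f')(\log x)$. By \eqref{eq:small}, this is positive everywhere when $L$ is large.

(ii) Here $\wt P$ has the moments, and hence the law, of a beta$(1,\theta)$ variable. For measurable $\phi\ge0$, the Mecke formula gives
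\[
\int_0^\infty\phi(y)\,\E h(yJ_*)\frac{dy}y=\E\sum_\ell\phi\Bigl(\frac{P_\ell}{1-P_\ell}\Bigr)=\E\Bigl[\frac1{\wt P}\phi\Bigl(\frac{\wt P}{1-\wt P}\Bigr)\Bigr]=\int_0^\infty\frac{\theta\phi(y)}{(1+y)^\theta}\frac{dy}y.
\]
The function $h$ is convex and $\int_1^\infty h(x)dx/x<\infty$, so $h$ is non-increasing. It follows that $\E h(yJ_*)=\theta(1+y)^{-\theta}$ for every $y>0$, and letting $y\downarrow0$ gives $h(0+)=\theta$. Put $\lambda=-h'(0+)\in(0,\infty]$. By convexity, $(\theta-h(yJ_*))/y$ increases to $\lambda J_*$ as $y\downarrow0$. Thus $\lambda\E J_*=\theta^2$, and in particular $\lambda<\infty$. Log-convexity gives $h(x)\ge\theta e^{-\lambda x/\theta}$. Both sides have integral $\theta^2/\lambda$, because $\int h=\E J_*$, so they are equal.
\end{proof}

\begin{Rem}
We do not know whether Proposition \ref{p:gamma}(ii) remains true without log-convexity.
\end{Rem}

\end{document}
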